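# A short proof of the almost sure representation of the kernel hazard rate estimator in censored regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a fixed design regression model with right censored responses, the conditional hazard rate can be estimated by smoothing Beran's cumulative hazard estimator. Van Keilegom and Veraverbeke (2001) represented this estimator as a sum of independent terms, a bias and a remainder with a uniform almost sure bound. We give a short proof of their theorem, with a somewhat smaller remainder. We use their design, kernel, bandwidth and smoothness conditions, at an interior covariate value and with smoothness required on the time range that the kernel reaches. The main part of the remainder is a martingale, so one application of Doob's inequality replaces the analysis of local oscillations of the empirical process. Under additional smoothness and bandwidth conditions, we deduce asymptotic normality and local weak convergence at interior time points.

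KEY WORDS: Almost sure representation; Beran estimator; Conditional hazard; Exponential martingale; Fixed design; Right censoring.

## 1 Introduction

Suppose that lifetimes depend on a covariate and are observed under random right censoring. This note is about the linearization of a kernel estimator of their conditional hazard rate.

The model is as follows. At design points $0=x_0\le x_1\le\dots\le x_n\le 1$ there are lifetimes $Y_1,\dots,Y_n$ and censoring times $C_1,\dots,C_n$, all nonnegative and mutually independent. One observes $T_i=\min(Y_i,C_i)$ and $\delta_i=I(Y_i\le C_i)$. At a covariate value $z\in[0,1]$ the lifetime has a density, a hazard rate $\lambda_z$ and a cumulative hazard $\Lambda_z$. Let $H_z$ be the distribution function of the observed time and $H^u_z$ the subdistribution function of the uncensored observations, so that
$$H_{x_i}(t)=P(T_i\le t),\qquad H^u_{x_i}(t)=P(T_i\le t,\delta_i=1),\qquad dH_z^u(t)=(1-H_z(t))\lambda_z(t)\,dt .$$

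Fix $x\in(0,1)$, kernels $K,K_0$ and bandwidths $h=h_n$, $b=b_n$. With the Gasser–Müller weights
$$w_i=\int_{x_{i-1}}^{x_i}K\Big(\frac{x-z}{h}\Big)dz\Big/\int_0^{x_n}K\Big(\frac{x-z}{h}\Big)dz,$$
put $H_{xh}(t)=\sum_i w_iI(T_i\le t)$ and $H^u_{xh}(t)=\sum_i w_iI(T_i\le t,\delta_i=1)$. The estimator of Beran (1981) and its smoothed version are
$$\Lambda_{xh}(t)=\int_0^t\frac{dH^u_{xh}(s)}{1-H_{xh}(s-)},\qquad \lambda_{xhb}(t)=\frac1b\int K_0\Big(\frac{t-s}{b}\Big)\,d\Lambda_{xh}(s).$$

Without covariates, strong approximations of kernel hazard estimators were given by Diehl and Stute (1988) and Lo, Mack and Wang (1989), and a sharp representation of the product-limit estimator by Major and Rejtő (1988). For representations of Beran's estimators, see Van Keilegom and Veraverbeke (1997) and Du and Akritas (2002). Bladt and Henningsen (2026) use $U$-statistic processes to obtain a representation in probability on growing intervals, when $nh^5\to0$.

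The almost sure representation of $\lambda_{xhb}$ is Theorem 2.1 of Van Keilegom and Veraverbeke (2001), a paper we call VKV. Theirs is the only earlier proof known to us. The difficulty is an integral of one empirical process with respect to another. They cut the time axis into intervals of length $b$ and freeze the integrand on each. They control the resulting error by an almost sure modulus of continuity for the weighted empirical process, imported from their 1997 paper.

We use instead that the integrand is predictable. Up to a small drift the integral is a martingale, and Doob's inequality bounds it at all times at once. Only the supremum of the integrand matters, so neither the localization nor the modulus of continuity is needed. The proof of the representation relies on Hoeffding's inequality, Doob's inequality and the basic martingale of a censored observation.

These tools are classical. The martingale approach to the Nelson–Aalen estimator is due to Aalen (1978). Ramlau-Hansen (1983) applied it to kernel smoothing, and Akritas (2000) to representations of Kaplan–Meier integrals. Splitting a conditional hazard estimator into a martingale and a drift is standard in proofs of asymptotic normality; see McKeague and Utikal (1990), Li and Doss (1995) and Nielsen and Linton (1995). The exponential martingale below is that of Doléans-Dade (1970). From VKV we keep the centring at $EH_{xh}$ and the integration by parts in the term with a deterministic integrand. Our contribution is to show that these tools give the uniform almost sure theorem directly.

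Section 2 contains the representation and its complete proof. Section 3 computes the bias and variance, and Section 4 derives the limit laws.

## 2 The almost sure representation

Let $\overline\Delta_n$ and $\underline\Delta_n$ be the largest and smallest of the spacings $x_i-x_{i-1}$. Dots denote derivatives in the covariate and primes derivatives in time. Fix $\tau>0$ with $H_x(\tau)<1$. The conditions are:

**(A1)** $x_n\to1$, $\overline\Delta_n=O(n^{-1})$ and $\overline\Delta_n-\underline\Delta_n=o(n^{-1})$.

**(A2)** $K$ and $K_0$ are probability densities with mean zero, supported in $[-L,L]$ and $[-L_0,L_0]$. The kernel $K$ is Lipschitz, and $K_0$ is continuous with finite total variation $V_0$.

**(A3)** The derivatives $\ddot H_z(t)$, $H''_z(t)$, $\dot H'_z(t)$, $\ddot H'_z(t)$ and $\ddot H^u_z(t)$, $H^{u\prime\prime}_z(t)$, $\dot H^{u\prime}_z(t)$ exist and are continuous on $[0,1]\times[0,\tau]$.

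In the numbering of VKV these are (C1), (C2), and (C5)–(C8) for $H$ together with (C5)–(C7) for $H^u$.

Write $\|f\|=\sup_{0<s\le\tau}|f(s)|$. For a right-continuous $f$ of bounded variation that vanishes on $(-\infty,0]$, define
$$\mathcal Kf(t)=\frac1b\int f(t-bu)\,dK_0(u)=\frac1b\int K_0\Big(\frac{t-s}b\Big)\,df(s).$$
The two forms agree by integration by parts. For $0\le t\le\tau-L_0b$ they give, respectively,
$$|\mathcal Kf(t)|\le V_0\|f\|/b,\qquad |\mathcal Kf(t)|\le\|f'\|\ \text{ if $f$ is absolutely continuous.}\tag{2.1}$$

Put $\bar H=EH_{xh}$, $\bar H^u=EH^u_{xh}$ and
$$S=1-H_x,\qquad \bar S=1-\bar H,\qquad S_n(s)=1-H_{xh}(s-)=\sum_iw_iI(T_i\ge s).$$
The terms of the representation are those of VKV:
$$g_i(t)=\int_0^t\frac{I(T_i\le s)-H_x(s)}{S^2(s)}\,dH^u_x(s)+\frac{N_i(t)-H^u_x(t)}{S(t)}-\int_0^t\frac{N_i(s)-H^u_x(s)}{S^2(s)}\,dH_x(s),$$
where $N_i(t)=I(T_i\le t,\delta_i=1)$, and
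$$h_{tx}(T_i,\delta_i)=\mathcal K(g_i-Eg_i)(t),$$
$$\beta_{xhb}=\mathcal K\Lambda_x-\lambda_x+\mathcal K\Big(\int_0^{\cdot}\frac{\bar H-H_x}{S^2}\,dH^u_x+\int_0^{\cdot}\frac{d(\bar H^u-H^u_x)}{S}\Big).$$
Finally, let
$$a=\Big(\frac{\log n}{nh}\Big)^{1/2},\qquad \varepsilon=a+h^2 .$$

**Theorem 2.1** *Let $0<x<1$ and $H_x(\tau)<1$. Assume (A1)–(A3), $h\to0$, $b\to0$ and $(nh)^{-1}\log n\to0$. Then*
$$\lambda_{xhb}(t)-\lambda_x(t)=\sum_{i=1}^nw_ih_{tx}(T_i,\delta_i)+\beta_{xhb}(t)+r_{xhb}(t),$$
*where*
$$\sup_{0\le t\le\tau-L_0b}|r_{xhb}(t)|=O(\varepsilon^2/b+ah)\quad a.s.\tag{2.2}$$
*In particular, for every $T<\tau$,*
$$\sup_{0\le t\le T}|r_{xhb}(t)|=O\Big(\frac{\log n}{nhb}+\Big(b^{1/2}+\frac{h^2}{b}\Big)\Big(\frac{\log n}{nh}\Big)^{1/2}+\frac{h^4}{b}\Big)\quad a.s.\tag{2.3}$$

The bound (2.3) is that of VKV. It follows from (2.2) by expanding $\varepsilon^2$, since $2h\le b+h^2/b\le b^{1/2}+h^2/b$ for $b\le1$.

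We prepare the proof with some elementary facts and two lemmas. Throughout, $n$ is large, sums run over the $i$ with $w_i>0$, and $c$ is a constant that may change from line to line.

Since $x$ is interior and $x_n\to1$, the denominator of $w_i$ equals $h$. Thus
$$\sum_iw_i=1,\qquad \sum_iw_i^2\le\max_iw_i\le\frac c{nh},\qquad |x_i-x|\le ch\ \text{ if } w_i>0 .$$
By (A3), the functions $H_z(s)$, $H^u_z(s)$, $H'_z(s)$ and $H^{u\prime}_z(s)$ are bounded and Lipschitz in $z$, uniformly in $s\le\tau$. For $z$ near $x$ the same is then true of $\lambda_z=H_z^{u\prime}/(1-H_z)$. Hence
$$\|\lambda_{x_i}\|\le c,\qquad\|\lambda_{x_i}-\lambda_x\|\le ch\qquad\text{if } w_i>0.\tag{2.4}$$

For $f\in C^2[0,1]$, replacing $f(x_i)$ by $f(z)$ on $[x_{i-1},x_i]$ and applying Taylor's formula gives
$$\sum_iw_if(x_i)=\int K(u)f(x-hu)\,du+O(n^{-1})=f(x)+\tfrac12\mu_2^Kh^2\ddot f(x)+o(h^2)+O(n^{-1}),\tag{2.5}$$
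where $\mu_2^K=\int u^2K(u)\,du$. By (A3) this holds uniformly in $s\le\tau$ when $f(z)$ is $H_z(s)$, $H'_z(s)$ or $H^u_z(s)$. As $n^{-1}\le a$,
$$\|\bar H-H_x\|+\|\bar H'-H'_x\|+\|\bar H^u-H^u_x\|=O(\varepsilon).\tag{2.6}$$

**Lemma 2.2** *Under the conditions of Theorem 2.1, the norms $\|H_{xh}-\bar H\|$, $\|H^u_{xh}-\bar H^u\|$ and $\|S_n-\bar S\|$ are $O(a)$ a.s.*

**Proof.** For a large enough constant $m$, the inequality of Hoeffding (1963) gives, for each $s$,
$$P\big(|H_{xh}(s)-\bar H(s)|>ma\big)\le2\exp\Big(-2m^2a^2\Big/\sum_iw_i^2\Big)\le2n^{-3}.$$
By Borel–Cantelli, almost surely $|H_{xh}-\bar H|\le ma$ at all the points $j\tau/n$, $0\le j\le n$, for large $n$. Both functions are monotone, and $\bar H$ increases by $O(n^{-1})$ between consecutive points. This proves the first bound. The second has the same proof, and the third follows by taking left limits. ∎

Consider the filtration generated by the processes $I(T_i\le t)$ and $N_i(t)$, $1\le i\le n$. We use the standard facts that
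$$M_i(t)=N_i(t)-\int_0^tI(T_i\ge s)\lambda_{x_i}(s)\,ds,\qquad 0\le t\le\tau,$$
is a martingale, and that so is the integral of any bounded, adapted, left-continuous process with respect to $M_i$ (Fleming and Harrington, 1991, Sections 1.3 and 1.5). All integrals are pathwise Stieltjes integrals. Put $M=\sum_iw_iM_i$.

**Lemma 2.3** *Assume the conditions of Theorem 2.1. If $\varphi_n$ is adapted and left-continuous and $\|\varphi_n\|=O(1)$ a.s., then $\|\int_0^\cdot\varphi_n\,dM\|=O(a)$ a.s.*

**Proof.** Almost surely there is an integer $m$ such that $\varphi_n$ equals its truncation at $\pm m$ for all large $n$. Treating each $m$ separately and rescaling, we may assume $|\varphi_n|\le1$.

Let $\theta=a^{-1}\log n=(nh\log n)^{1/2}$ and $\psi_i=\theta w_i\varphi_n$. Then $|\psi_i|\le ca\le1$ and $\sum_i\psi_i^2\le c\log n$. Define
$$Z(t)=\exp\Big\{\sum_i\int_0^t\psi_i\,dN_i-\sum_i\int_0^t(e^{\psi_i(s)}-1)I(T_i\ge s)\lambda_{x_i}(s)\,ds\Big\}.$$
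Almost surely no two $N_i$ jump together, and a jump of $N_i$ multiplies $Z$ by $e^{\psi_i}$. Hence
$$dZ(t)=Z(t-)\sum_i(e^{\psi_i(t)}-1)\,dM_i(t).$$
For fixed $n$ the process $Z$ is bounded, so it is a positive martingale with mean one. Doob's inequality gives $P(\|Z\|\ge n^2)\le n^{-2}$. Therefore, almost surely, $\|Z\|<n^2$ for large $n$.

Since $e^y-1-y\le y^2$ for $|y|\le1$, we then have, for all $t\le\tau$,
$$\theta\int_0^t\varphi_n\,dM\le\log Z(t)+\sum_i\int_0^t\psi_i^2\lambda_{x_i}\,ds\le c\log n .$$
Divide by $\theta$, and repeat the argument with $-\varphi_n$. ∎

**Proof of Theorem 2.1.** Let $W(t)=H^u_{xh}(t)-\int_0^tS_n\lambda_x\,ds$. This process can be written in two ways:
$$W=H^u_{xh}-H^u_x+\int_0^\cdot(H_{xh}-H_x)\lambda_x\,ds=M+\int_0^\cdot A\,ds,\tag{2.7}$$
where
$$A(s)=\sum_iw_iI(T_i\ge s)\big(\lambda_{x_i}(s)-\lambda_x(s)\big).$$
The first expression, (2.6) and Lemma 2.2 show that $\|W\|=O(\varepsilon)$ a.s. By (2.4), $\|A\|\le ch$.

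The last two terms of $g_i(t)$ combine, by integration by parts, into $\int_0^tS^{-1}d(N_i-H^u_x)$. As $dH^u_x=S\lambda_x\,ds$, the first expression in (2.7) yields
$$\Gamma:=\sum_iw_ig_i=\int_0^\cdot\frac{dW}{S},\qquad \beta_{xhb}=\mathcal K\Lambda_x-\lambda_x+\mathcal K(E\Gamma).\tag{2.8}$$
Since $\lambda_{xhb}=\mathcal K\Lambda_{xh}$, it follows that $r_{xhb}=\mathcal K(\Lambda_{xh}-\Lambda_x-\Gamma)$.

By (2.6) and Lemma 2.2, almost surely $S_n$ and $\bar S$ exceed $S(\tau)/2$ on $[0,\tau]$ for large $n$. Then $\Lambda_{xh}-\Lambda_x=\int_0^\cdot dW/S_n$. With $D=1/S_n-1/\bar S$ and $\bar D=1/\bar S-1/S$, we obtain the exact identity
$$r_{xhb}=\mathcal K\Big(\int_0^\cdot D\,dM\Big)+\mathcal K\Big(\int_0^\cdot DA\,ds\Big)+\mathcal K\Big(\int_0^\cdot\bar D\,dW\Big).\tag{2.9}$$
We bound the three terms almost surely, uniformly on $[0,\tau-L_0b]$.

The process $D$ is adapted and left-continuous (set $1/0=0$), and $\|D\|=O(a)$ by Lemma 2.2. Lemma 2.3 with $\varphi_n=D/a$ gives $\|\int_0^\cdot D\,dM\|=O(a^2)$. By the first bound in (2.1), the first term is $O(a^2/b)$.

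By the second bound in (2.1), the second term is at most $\|D\|\,\|A\|=O(ah)$ in absolute value.

By (2.6), both $\bar D$ and $\bar D'=\bar H'/\bar S^2-H_x'/S^2$ are uniformly $O(\varepsilon)$. Hence
$$\int_0^t\bar D\,dW=\bar D(t)W(t)-\int_0^tW\bar D'\,ds=O(\varepsilon^2),$$
and the third term is $O(\varepsilon^2/b)$. Adding the three bounds gives (2.2). ∎

**Remark 2.4** The bound (2.2) can be of strictly smaller order than (2.3). For $h=b=n^{-1/5}$ they are $n^{-3/5}\log n$ and $n^{-1/2}(\log n)^{1/2}$.

**Remark 2.5** Theorem 2.1 makes explicit two requirements that are implicit in VKV. First, they take the normalizing factor of the weights to be one, which presupposes $0<x<1$. Second, they use the same letter for $T$ and $\tau$, although their proof uses smoothness up to $T+L_0b$.

Some condition beyond $T$ is necessary. Take $x_i=i/n$, $x$ irrational, $C_i\equiv\tau+1$, $\lambda_x\equiv1$, and $\lambda_z(s)=1+(s-\tau)_+^2$ for $z\ne x$. Then (A3) holds. The data are identically distributed, and the proofs of both lemmas apply on $[0,\tau+\frac12]$. From $r_{xhb}=\mathcal K(\int_0^\cdot(1/S_n-1/S)\,dW)$ we get
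$$r_{xhb}(\tau)=\int_{-L_0}^0K_0(u)\big(1-e^{-|bu|^3/3}\big)(bu)^2\,du+O(a/b)\quad\text{a.s.}$$
For $h=n^{-1/5}$ and $b=1/\log n$ this has exact order $b^5$, so (2.3) fails with $T=\tau$.

## 3 Bias and variance of the leading term

We keep the conditions of Theorem 2.1 and add the smoothness that VKV use for their limit laws:

**(A4)** $\ddot H^{u\prime}_z(t)$ and $H^{u\prime\prime\prime}_z(t)$ exist and are continuous on $[0,1]\times[0,\tau]$.

We begin with the bias. By (2.7) and (2.8),
$$(E\Gamma)'=\frac{\bar H^{u\prime}-H^{u\prime}_x+(\bar H-H_x)\lambda_x}{S}.$$
Under (A4), expansion (2.5) also applies to $H_z^{u\prime}(s)$, and $\lambda_x$ is twice continuously differentiable. Insert (2.5) in the last display, and use Taylor's formula in $\mathcal K\Lambda_x(t)=\int K_0(u)\lambda_x(t-bu)\,du$. Uniformly for $L_0b\le t\le\tau-L_0b$, this gives
$$\beta_{xhb}(t)=\tfrac12\mu_2^{K_0}\lambda_x''(t)b^2+\tfrac12\mu_2^K\phi_x(t)h^2+o(b^2+h^2)+O(n^{-1}),\tag{3.1}$$
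where $\phi_x=(\ddot H^{u\prime}_x+\lambda_x\ddot H_x)/S$.

The random term in the representation is $\mathcal K(\Gamma-E\Gamma)$, with
$$\Gamma-E\Gamma=\int_0^\cdot\frac{dM}S+\int_0^\cdot\frac{A-EA}{S}\,ds,\qquad \operatorname{Var}A(s)\le ch^2\sum_iw_i^2\le\frac{ch}n.\tag{3.2}$$
The $M_i$ are orthogonal, so the martingale in (3.2) has predictable variation $(nh)^{-1}\int_0^\cdot Q\,ds$, where
$$Q(s)=\frac{nh}{S^2(s)}\sum_iw_i^2I(T_i\ge s)\lambda_{x_i}(s).$$

By (A1), $n(x_i-x_{i-1})\to1$ uniformly in $i$. By the mean value theorem, $w_i=h^{-1}(x_i-x_{i-1})K((x-\xi_i)/h)$ for some $\xi_i\in[x_{i-1},x_i]$. Convergence of Riemann sums therefore gives $nh\sum_iw_i^2\to\int K^2$. By (2.4) and the Lipschitz property of $H_z$, it follows that $EQ(s)$ converges uniformly to
$$\sigma^2(s)=\frac{\lambda_x(s)}{1-H_x(s)}\int K^2(u)\,du .$$
Also $\operatorname{Var}Q(s)\le c(nh)^2\sum_iw_i^4\le c/(nh)$. Consequently
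$$\sup_{0<s\le\tau}E|Q(s)-\sigma^2(s)|\to0.\tag{3.3}$$

## 4 Asymptotic normality and weak convergence

The estimator fluctuates on the time scale $b$, so we consider times $t_0+bu$ with $t_0\in[0,\tau)$ fixed. Put $J=\mathbb R$ if $t_0>0$ and $J=[0,\infty)$ if $t_0=0$. Let $U\subset J$ be a compact interval. Weak convergence refers to the uniform norm on $U$.

**Theorem 4.1** *Assume the conditions of Theorem 2.1, (A4), and*
$$\frac{(\log n)^2}{nhb}\to0,\qquad \frac{nh^9}b\to0,\qquad nhb^5\to\kappa_1<\infty,\qquad nh^5b\to\kappa_2<\infty .$$

*(a) The process $(nhb)^{1/2}(\lambda_{xhb}-\lambda_x-\beta_{xhb})(t_0+bu)$, $u\in U$, converges weakly to a centred Gaussian process $\mathbb G$ with*
$$\operatorname{Cov}(\mathbb G(u),\mathbb G(u'))=\sigma^2(t_0)\int_JK_0(u-v)K_0(u'-v)\,dv .$$

*(b) If $t_0>0$ or $U\subset[L_0,\infty)$, then $(nhb)^{1/2}(\lambda_{xhb}-\lambda_x)(t_0+bu)$ converges weakly to $m_x(t_0)+\mathbb G(u)$, where*
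$$m_x(t_0)=\tfrac12\kappa_1^{1/2}\mu_2^{K_0}\lambda''_x(t_0)+\tfrac12\kappa_2^{1/2}\mu_2^K\phi_x(t_0).$$
*In particular, for $0<t_0<\tau$,*
$$(nhb)^{1/2}\big(\lambda_{xhb}(t_0)-\lambda_x(t_0)\big)\xrightarrow{d}N\Big(m_x(t_0),\ \sigma^2(t_0)\int K_0^2\Big).$$

**Proof.** By (2.2), the normalized remainder $(nhb)^{1/2}r_{xhb}$ is almost surely uniformly
$$O\big((nhb)^{-1/2}\log n+(nh^9/b)^{1/2}+(h^2b\log n)^{1/2}\big).$$
This tends to zero by the assumptions, since $h^2b\le(h^5b)^{2/5}=O(n^{-2/5})$.

Let $[p,q]=J\cap(U+[-L_0,L_0])$ and
$$V_n(v)=\Big(\frac{nh}b\Big)^{1/2}\int_{t_0+bp}^{t_0+bv}\frac{dM}{S},\qquad p\le v\le q.$$
By (3.2), the process in (a) equals, apart from the remainder,
$$\int_p^qK_0(u-v)\,dV_n(v)+(nhb)^{1/2}\int_p^qK_0(u-v)\,\frac{A-EA}{S}(t_0+bv)\,dv .\tag{4.1}$$
The uniform norm of the second term has expectation $O(hb^{1/2})$, by the variance bound in (3.2).

We now use Rebolledo's theorem (Andersen et al., 1993, Theorem II.5.1) in the following form. Suppose that square integrable martingales on $[p,q]$ start at zero, that their jumps are bounded by constants tending to zero, and that their predictable variations tend in probability to $\sigma^2(v-p)$ at each $v$. Then they converge weakly in $D[p,q]$ to $\sigma B$, where $B$ is a standard Brownian motion with $B(p)=0$.

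The jumps of $V_n$ are at most $c(nhb)^{-1/2}$. Its predictable variation $\int_p^vQ(t_0+by)\,dy$ tends in probability to $\sigma^2(t_0)(v-p)$, by (3.3). So $V_n$ converges weakly to $\sigma(t_0)B$.

Since $V_n(p)=0$ and $K_0(u-q)=0$, the first term of (4.1) equals $-\int_p^qV_n(v)\,d_vK_0(u-v)$. This is a linear map of $V_n$ with norm at most $V_0$ for the uniform norms. As $B$ is continuous, the continuous mapping theorem gives the limit
$$\mathbb G(u)=\sigma(t_0)\int_p^qK_0(u-v)\,dB(v),$$
which proves (a).

In case (b), expansion (3.1) applies at all the points $t_0+bu$ for large $n$. It shows that $(nhb)^{1/2}\beta_{xhb}(t_0+bu)\to m_x(t_0)$ uniformly on $U$. ∎

**Remark 4.2** The last assertion of Theorem 4.1 is Theorem 4.1 of VKV at interior time points. Their conditions $b^2\log n\to0$ and $h^4b^{-1}\log n\to0$ are not used.

**Remark 4.3** We do not claim Theorem 5.1 of VKV as stated, because it overlooks the boundary bias at time zero. It concerns $t_0=0$ and $U=[0,\tilde T]$, with centring at $\lambda_x$ and a factor $((1-H_x)/\lambda_x)^{1/2}$, which requires $\lambda_x(0)>0$. In that case (2.8) gives
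$$\beta_{xhb}(0)\to-\lambda_x(0)\int_0^{L_0}K_0(u)\,du\ne0,$$
so by (a) their process diverges at $u=0$. Parts (a) and (b) give two corrections: subtract the bias, or restrict to $u\ge L_0$. After the same standardization, the limit in (b) has the covariance found by VKV and a constant mean.
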